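\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\title{Convergence Rates of Projected EM for Crowdsourced Labels:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dawid-Skene estimator is a standard tool for aggregating crowdsourced labels.
The main theorem of Gao and Zhou gives an exponential error bound for a projected
EM algorithm for this estimator. We show that the theorem is false as stated, and
give a short proof of a corrected version. The algorithm, the exponent with its
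constant, and the probability guarantee are unchanged. One assumption is
strengthened and another is removed. The proof treats the initializer as a
weighted vote and needs no consistent estimate of the class proportion, which was
the longest part of the original argument. Two examples show why the stronger
assumption is needed.
\end{abstract}

\section{Introduction}

Labels bought from a crowd are cheap but unreliable, so each item is usually shown
to several workers. Suppose that $n$ workers of unknown abilities each give binary
labels to the same $m$ items. The problem is to recover the true labels from these
answers. Dawid and Skene \cite{DS} proposed to estimate the labels and the
abilities together by the EM algorithm.

Gao and Zhou \cite{GZ} studied a projected version of this algorithm, started from
a moment estimator. Their main result is Theorem 3.1 of \cite{GZ}, titled
``Projected EM: Labels''. It asserts that every iterate has an exponentially small
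error, with an exponent that is optimal up to a constant factor.

\emph{That theorem cannot be proved in its stated generality, because it is
false.} Its assumptions admit a crowd for which no estimator attains the claimed
bound. They also admit a crowd for which the first EM iterate misses even the
order of the exponent. We therefore prove the same conclusion, for the same
algorithm, under a stronger lower bound on the quality of the crowd. If the
average ability differs from $1/2$ by at least $1/(2\sqrt n)$, the new assumption
differs from the old one only by a constant factor. It is always weaker than a
condition that the original proof uses without stating it.

Most of the original proof is an attempt to show that the initial parameter
estimates are consistent, by variance expansions, decoupling of U-statistics and
Bernstein's inequality. We bypass this step. The estimated class proportion enters
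the initial vote only as a common scale, so crude bounds on it suffice, and a
counting argument handles all weight vectors at once. The later iterations follow
from the induction of \cite{GZ} and a Chernoff bound in the style of Berend and
Kontorovich \cite{BK}. Beyond textbook facts, we quote only Hoeffding's inequality.

Section \ref{sec:setup} describes the model and the algorithm. Section
\ref{sec:main} states the corrected theorem, Section \ref{sec:compare} gives the
two counterexamples, and Section \ref{sec:disc} discusses related work. The proofs
are in the appendix, where Appendix \ref{app:main} alone proves the main theorem.

\section{Background and Problem Setup}\label{sec:setup}

We restate the setting of \cite{GZ} in terms of signs, which shortens the formulas.

\subsection{Probabilistic Model}

The ground truth $y^*\in\{0,1\}^m$ and the abilities $p^*\in[0,1]^n$ are fixed.
The answers $X_{ij}\in\{0,1\}$ are independent, with $\Prob(X_{ij}=y_j^*)=p_i^*$.
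Put
\[
\theta_i=2p_i^*-1,\qquad \sigma_j=2y_j^*-1,\qquad Z_{ij}=2X_{ij}-1,\qquad
\xi_{ij}=\sigma_jZ_{ij}.
\]
The $\xi_{ij}$ are independent signs with $\E\xi_{ij}=\theta_i$. We write
$Z_j,\xi_j\in\{\pm1\}^n$ for the columns. Let $\pi$ be the fraction of items with
$y_j^*=1$, and let $\rho=2\pi-1=\frac1m\sum_j\sigma_j$. The loss of
$y\in[0,1]^m$ is
\[
r(y)=\frac1m\sum_{j}|y_j-y_j^*|.
\]

\subsection{Projected EM Algorithm}

A weight vector $w\in\mathbb R^n$ defines a soft vote $V(w)\in[0,1]^m$ by
\begin{equation}\label{eq:vote}
V_j(w)=\frac1{1+e^{-2\ip{w}{Z_j}}},\qquad\text{so that}\qquad
|V_j(w)-y_j^*|=\frac1{1+e^{2\ip{w}{\xi_j}}}.
\end{equation}
The M-step estimates $\theta$ from soft labels $y$ by
\begin{equation}\label{eq:M}
M(y)=\frac1m\sum_j(2y_j-1)Z_j=\frac1m\sum_j\bigl(1-2|y_j-y_j^*|\bigr)\xi_j.
\end{equation}
Projecting an ability $(1+x)/2$ onto $[\lambda,1-\lambda]$ and taking half of its
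log-odds gives the weight
\[
\phi_\lambda(x)=\sgn(x)\artanh\bigl(\min\{|x|,1-2\lambda\}\bigr).
\]
With $\phi_\lambda$ applied to each coordinate, projected EM is the iteration
\[
y^{(t)}=V\bigl(\phi_\lambda(M(y^{(t-1)}))\bigr),\qquad t\ge1.
\]

\paragraph{Initializer}
Let $Q_j=\frac1n\sum_iX_{ij}$. In \cite{GZ}, $\hat\pi$ is either root of
\begin{equation}\label{eq:quad}
\hat\pi^2-\hat\pi+
\frac{\frac1{2m^2}\sum_{j,k}(Q_j-Q_k)^2}{\frac4m\sum_j(Q_j-1/2)^2}=0.
\end{equation}
Put $B_j=\sum_i\xi_{ij}$, so that $2Q_j-1=\sigma_jB_j/n$. The numerator in
\eqref{eq:quad} is the empirical variance of the $Q_j$, and completing the square
gives
\begin{equation}\label{eq:rho}
\hat\rho:=2\hat\pi-1=\pm\frac{\ip{\sigma}{B}}{\sqrt m\,\|B\|}.
\end{equation}
The initializer of \cite{GZ}, with its tuning parameter $\bar\lambda=1/6$, is
\[
y^{(0)}=V\bigl(\phi_{1/6}(a/\hat\rho)\bigr),\qquad\text{where }
a=\frac1m\sum_jZ_j.
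\]
This is undefined when $\ip{\sigma}{B}=0$. In that case we take $\hat\rho=\pm1/m$,
which gives the same weights as the limit $\hat\rho\to0^\pm$.

\paragraph{Orientation}
Changing the sign of $\hat\rho$ turns every $y^{(t)}$ into $1-y^{(t)}$. To choose
between the two, set $\tilde y^{(t)}=y^{(t)}$ if $\sum_iM_i(y^{(t)})>0$, and
$\tilde y^{(t)}=1-y^{(t)}$ otherwise.\footnote{This is the rule based on the
unprojected M-step, as described in \cite{GZ}. The display defining
$\check p^{(t+1)}$ there misprints one factor $1-y_j^{(t)}$ as $y_j^{(t)}$.}

\section{Main Results}\label{sec:main}

We first define the quantities that govern the rate, and then give the upper and
lower bounds.

\subsection{Critical Quantities}

Let $\mu_i=(1+|\theta_i|)/2$. Following \cite{GZ}, define
\[
\bar\nu=\frac1n\sum_i\theta_i^2,\qquad \bar\mu=\frac1n\sum_i\mu_i,\qquad
\bar\mu_\lambda=\frac1n\sum_i\min\{\mu_i,1-\lambda\}.
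\]
The Kullback-Leibler divergence between Bernoulli laws satisfies
$D(\mu\|1-\mu)=2x\artanh x$, where $x=2\mu-1$. We need one further quantity,
\[
\gamma=\max\Bigl\{\bar\nu,\ \min\Bigl(1,\frac{|\sum_i\theta_i|}{\sqrt n}\Bigr)\Bigr\}
\in[0,1].
\]
It equals $1$ whenever the average ability is at least $1/(2\sqrt n)$ away from
$1/2$. It is small only if good workers are rare and an unweighted vote also
carries little signal.

\subsection{Error Bounds for Projected EM}

\begin{thm}[Corrected label bound]\label{thm:main}
Fix $c>0$, and let $n$ and $m$ be sufficiently large in terms of $c$. Assume
$n^2\log m\le m\le e^n$, $|2\pi-1|\ge c$, and
\begin{equation}\label{eq:H}
\gamma\, n\bar\nu\ge25\log m.
\end{equation}
Let $16\bar\nu^{-1}\sqrt{(\log m)/m}\le\lambda\le1/8$. There is a constant $C$,
depending only on $c$, such that with probability at least $1-C/m$, for all
$t\ge1$,
\begin{equation}\label{eq:bound}
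\min\bigl\{r(y^{(t)}),\,r(1-y^{(t)})\bigr\}\le
\exp\Bigl(-\frac n2\max\bigl\{\bar\nu,\,
D(\bar\mu_\lambda\|1-\bar\mu_\lambda)\bigr\}\Bigr).
\end{equation}
If in addition
\begin{equation}\label{eq:sign}
\frac1n\sum_ip_i^*>\frac12+2\sqrt{\frac{\log m}{nm}},
\end{equation}
then on the same event $r(\tilde y^{(t)})$ obeys the same bound for all $t\ge1$.
\end{thm}

\begin{enumerate}
\item \textit{Remark on the assumption.}
In place of \eqref{eq:H}, Theorem 3.1 of \cite{GZ} assumes
\begin{equation}\label{eq:old}
\frac{\log m+\log n}{n}\le\bar\nu\le1-n\sqrt{\frac{\log m}{m}},
\end{equation}
and it restricts $\lambda$ to be at most $\frac18-\frac12\sqrt{(\log m)/m}$. The
two statements are otherwise the same. We need no upper bound on $\bar\nu$.

\item \textit{Remark on the original proof.}
The proof of Theorem A.1 in \cite{GZ} uses the inequality
$4\log(1/\lambda)\sqrt{n\log m}\le n\bar\nu/2$, which does not follow from
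\eqref{eq:old}. It forces $\bar\nu>16\sqrt{(\log m)/n}$. Since $\gamma\ge\bar\nu$,
condition \eqref{eq:H} already holds when $\bar\nu\ge5\sqrt{(\log m)/n}$. Thus
Theorem \ref{thm:main} covers every case in which that step is valid.

\item \textit{Remark on the initializer.}
The estimator $\hat\pi$ is not consistent in general. Proposition 3.1 of
\cite{GZ}, which motivates \eqref{eq:quad}, averages over all pairs of workers a
formula that holds only for distinct workers. For instance, if every $p_i^*=1/2$,
the population version of the fraction in \eqref{eq:quad} is $(1-1/m)/4$ for every
$\pi$.
\end{enumerate}

\subsection{Lower Bounds}

The lower bounds of \cite{GZ} also have a short proof, by Le Cam's classical
inequality \cite[Chapter 2]{Tsy}.

\begin{thm}\label{thm:lower}
For every $p^*$ and every estimator $\hat y\in[0,1]^m$,
\[
\sup_{y^*}\E\, r(\hat y)\ge\frac14\prod_i(1-\theta_i^2).
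\]
If all abilities are equal, the right side is at least
$\frac14e^{-nD(\bar\mu\|1-\bar\mu)}$, and at least $\frac14e^{-2n\bar\nu}$ when
$\bar\nu\le1/2$.
\end{thm}

Equal abilities realize any prescribed value of $\bar\nu$ or of $\bar\mu$, so this
implies Theorems 3.3 and 3.4 of \cite{GZ}. Sharper bounds can be found in
\cite{GLZ,KA}.

\section{Comparison with the Original Statement}\label{sec:compare}

The following two examples take $\lambda=1/10$ and $c=1/2$. For large $n$, each
satisfies every assumption of Theorem 3.1 of \cite{GZ}, including \eqref{eq:sign}
and \eqref{eq:old}, and each violates its conclusion.

\subsection{Weak Workers: No Estimator Attains the Bound}

\begin{thm}\label{thm:ex1}
Let $n\to\infty$ through even values, let $m=n^4$, and let
$\theta_i=\sqrt{\log(mn)/n}$ for all $i$. For every estimator $\hat y$, even one
that knows $p^*$, there is a $y^*$ with $\pi\ge3/4$ for which \eqref{eq:bound},
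with $\hat y$ in place of $y^{(t)}$, has probability $o(1)$.
\end{thm}

Here $\gamma=1$ and $n\bar\nu=\frac54\log m$. So the lower bound in \eqref{eq:old}
must be raised by a constant factor, whichever algorithm is used.

\subsection{Cancelling Workers: One Step Is Not Enough}

\begin{thm}\label{thm:ex2}
Let $n\to\infty$ through odd values, let $m=n^8$, and let $k$ be even with
$\log(mn)\le k=o(\sqrt n)$. Put $\theta_i=(-1)^{i+1}$ for $i\le k$ and
$\theta_i=(-1)^{i+1}n^{-2}$ for $i>k$. For every $y^*$ with $|2\pi-1|\ge1/2$, with
probability tending to one,
\[
\min\bigl\{r(y^{(1)}),\,r(1-y^{(1)})\bigr\}\ge\exp\bigl(-o(n\bar\nu)\bigr).
\]
\end{thm}

Here $n\bar\nu\sim k$ may be far larger than $\log m$, so the factor $\gamma$
cannot be deleted from \eqref{eq:H}. Moreover, $\gamma n\bar\nu\sim k^2/n$ may tend
to zero arbitrarily slowly. For such crowds, \eqref{eq:H} is therefore sharp up to
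a factor of order $\log m$.

\section{Discussion}\label{sec:disc}

\subsection{Related Work and Future Directions}

Gao, Lu and Zhou \cite{GLZ} identified the exact minimax exponent as
$-\frac12\sum_i\log(1-\theta_i^2)$. For weak workers of equal ability, this is
about half of the exponent in \eqref{eq:bound}, and Theorem \ref{thm:ex1} exploits
that gap. There is no conflict with Theorem \ref{thm:main}, because under
\eqref{eq:H} the minimax risk is much smaller than the failure probability $C/m$.
Their analysis of plug-in rules is short, but for the present initializer it
imports the consistency claim of \cite{GZ}. We know of no independent analysis of
this initializer, and of no earlier correction of the theorem.

Zhang et al.\ \cite{ZCZJ} prove exact recovery for EM with other initializers and
under other assumptions. Bonald and Combes \cite{BC} estimate abilities from
triples of workers. They also point out that $\sum_i\theta_i\asymp\sqrt n$
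separates easy crowds from hard ones, and this is the scale that appears in
$\gamma$.

Several of our ingredients are borrowed. The induction in Appendix
\ref{app:general} is that of \cite{GZ}. The quantity $\Phi$ used there is a
projected form of the committee potential of Berend and Kontorovich \cite{BK}, who
combined the Kearns-Saul inequality \cite{KS} with an $\ell_1$ perturbation of the
weights. We derive the case of that inequality that we need from the tangent bound
of Jaakkola and Jordan \cite{JJ}. Exponential bounds for a fixed weighted vote
appear in \cite{LYZ}, and we make such a bound uniform by a standard covering
argument.

We have not optimized the constant $25$. We also leave open whether $\gamma$ can be
removed from \eqref{eq:H} if the bound is required only after many iterations.

\subsection{An Initializer without the Class Proportion}

The factor $\gamma$ is the price of dividing by $\hat\rho$, which may be tiny. It
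disappears if $\pi$ is not estimated at all.

\begin{thm}\label{thm:plain}
If the initializer uses $\hat\rho=1$, then Theorem \ref{thm:main} holds with
\eqref{eq:H} replaced by $|2\pi-1|\,n\bar\nu\ge25\log m$.
\end{thm}

This amounts to starting from the guess that every label is $1$. Weinberger and
Bresler \cite{WB} use class imbalance in a similar way to start EM for Gaussian
mixtures.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:plain}}
\label{app:main}

We show that the iteration succeeds from any accurate start, and then that the
initializer is accurate. Throughout the appendix, write
\[
L=\log m,\qquad \eps=\sqrt{L/m},\qquad v=n\bar\nu=\|\theta\|^2.
\]
The assumptions of either theorem give $n\eps\le1$ and $v\ge25L$.

Hoeffding's inequality \cite{Hoe} states that, for independent $W_l\in[-1,1]$, a
fixed vector $u$ and $s\ge0$,
\[
\Prob\Bigl(\sum_lu_l(W_l-\E W_l)>s\|u\|\Bigr)\le e^{-s^2/2}.
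\]
We always take $s=2\sqrt L$, so the right side is $m^{-2}$. Let
$\bar\xi=\frac1m\sum_j\xi_j$. With probability at least $1-(4n+1)/m^2\ge1-1/m$,
\begin{equation}\label{eq:E}
\|\bar\xi-\theta\|_\infty\le2\eps,\qquad
\|a-\rho\theta\|_\infty\le2\eps,\qquad
\frac1n\sum_i(\bar\xi_i-\theta_i)\ge-\frac{2\eps}{\sqrt n}.
\end{equation}

\subsection{Iteration from an Accurate Start}\label{app:general}

Let $w^*=\phi_\lambda(\theta)$ and $\Phi=\ip{w^*}{\theta}$. Since
$\artanh(1-2\lambda)\ge\artanh(3/4)>0.96$, we have $|w_i^*|\ge0.96|\theta_i|$. We
also have $w_i^*\theta_i\ge x_i\artanh x_i$, where
$x_i=\min\{|\theta_i|,1-2\lambda\}$, and $x\artanh x$ is convex. Hence
\begin{equation}\label{eq:Phi}
\Phi\ge0.96\,v\ge24L,\qquad
\Phi\ge\frac n2D(\bar\mu_\lambda\|1-\bar\mu_\lambda).
\end{equation}
In particular, $e^{-\Phi}$ is at most the right side of \eqref{eq:bound}.

\begin{lemma}\label{lem:iterate}
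With probability at least $1-2/m$, every start with $r(y^{(0)})\le\eps$ gives
$r(y^{(t)})\le e^{-\Phi}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
We claim that for $s\ge0$,
\begin{equation}\label{eq:KS}
\log\E e^{-sw_i^*\xi_{ij}}\le-(s-s^2/2)\,w_i^*\theta_i.
\end{equation}
This is immediate for $\theta_i\in\{0,\pm1\}$. Otherwise, by symmetry, let
$\theta_i=\tanh h$ with $h>0$, so that $0<w_i^*\le h$. The function
$z\mapsto\log\cosh\sqrt z$ is concave, because $(\tanh x)/x$ decreases for $x>0$.
Its tangent at $z=h^2$ gives
\[
\log\E e^{-sw_i^*\xi_{ij}}=\log\frac{\cosh(h-sw_i^*)}{\cosh h}
\le\frac{\theta_i}{2h}\bigl((h-sw_i^*)^2-h^2\bigr),
\]
and \eqref{eq:KS} follows from $w_i^*\le h$. Summing \eqref{eq:KS} over $i$ and
using Markov's inequality, we get
$\Prob(\ip{w^*}{\xi_j}<(1-s)\Phi)\le e^{-s^2\Phi/2}$. For $s=5/12$ this is at most
$m^{-2}$. So with probability at least $1-2/m$, both \eqref{eq:E} and
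$\min_j\ip{w^*}{\xi_j}\ge7\Phi/12$ hold.

On this event, suppose that $r(y)\le\eps$, and let $w=\phi_\lambda(M(y))$. By
\eqref{eq:M} and \eqref{eq:E}, $\|M(y)-\theta\|_\infty\le4\eps$. The Lipschitz
constant of $\phi_\lambda$ is $1/(4\lambda(1-\lambda))\le2/(7\lambda)$. Since
$\lambda\ge16\eps/\bar\nu$,
\[
\|w-w^*\|_1\le\frac{8n\eps}{7\lambda}\le\frac v{14}\le\frac\Phi{12}.
\]
Thus $\ip{w}{\xi_j}\ge\Phi/2$ for every $j$, and \eqref{eq:vote} gives
$r(V(w))\le e^{-\Phi}\le\eps$. Induction on $t$ finishes the proof.
\end{proof}

\subsection{Accuracy of the Initializer}

By symmetry, we may assume that $\hat\rho$ has the sign of $\rho$. Put
$\kappa=\hat\rho/\rho>0$.

\begin{lemma}\label{lem:init}
Under the assumptions of Theorem \ref{thm:main}, $r(y^{(0)})\le\eps$ with
probability at least $1-C/m$.
\end{lemma}

The proof uses two facts, which are established directly after it. The first
applies to all weights at once, including weights computed from the data. The
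second takes the place of consistency of $\hat\pi$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-1/m$, every $w\in[-1,1]^n$ satisfies
\[
\ip{w}{\xi_j}\ge\ip{w}{\theta}-2\|w\|\sqrt L-2
\]
for all but at most $n-1$ items $j$.
\end{lemma}

\begin{lemma}\label{lem:scale}
With probability at least $1-C/m$, we have $\kappa\le5/4$ and, if
$\gamma>\bar\nu$, also $\kappa\ge\gamma/3$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Work on \eqref{eq:E} and the events of the last two lemmas. Let $x=a/\rho$, so that
$\|x-\theta\|_1\le2n\eps/c\le2/c$. The initial weights are
$w=\phi_{1/6}(x/\kappa)$, and $w_i$ has the sign of $x_i$. Since $\artanh$ is
convex on $[0,1)$, $\frac45<\artanh\frac23<\frac56$ and $\kappa\le\frac54$,
\begin{equation}\label{eq:w}
\frac45\min\{|x_i|,1\}\le|w_i|\le\min\Bigl\{1,\frac{5|x_i|}{4\kappa}\Bigr\}.
\end{equation}
The function $z\mapsto\min\{z^2,1\}$ is $2$-Lipschitz, so for large $m$,
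\[
S:=\ip wx\ge\frac45\sum_i\min\{x_i^2,1\}\ge\frac45\Bigl(v-\frac4c\Bigr)\ge\frac34v.
\]
If $\gamma=\bar\nu$, then $\|w\|^2\le n=v/\gamma\le4S/(3\gamma)$. If
$\gamma>\bar\nu$, then $\|w\|^2\le5S/(4\kappa)\le15S/(4\gamma)$. By \eqref{eq:H},
$L/\gamma\le v/25\le4S/75$. In both cases, therefore,
\begin{equation}\label{eq:S}
S\ge18L,\qquad L\|w\|^2\le S^2/5.
\end{equation}
By Lemma \ref{lem:uniform}, all but at most $n-1$ items satisfy
\[
\ip w{\xi_j}\ge S-\frac2c-\frac{2S}{\sqrt5}-2\ge\frac S{10}-\frac2c-2\ge\frac L2.
\]
By \eqref{eq:vote}, each of these items has error at most $1/m$. Hence
$r(y^{(0)})\le n/m\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Let $g\in[-1,1]^n$ have coordinates that are multiples of $1/n$. Call item $j$ bad
for $g$ if $\ip g{\xi_j-\theta}<-2\|g\|\sqrt L$. Items are bad independently, each
with probability at most $m^{-2}$. The probability that some such $g$ has at least
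$n$ bad items is thus at most
\[
(2n+1)^n\binom mn m^{-2n}\le\Bigl(\frac{2n+1}m\Bigr)^n\le e^{-n}\le\frac1m.
\]
Given $w$, round its coordinates toward zero to obtain such a $g$. Then
$\|g\|\le\|w\|$ and $|\ip{w-g}{\xi_j-\theta}|\le2$, so the claim holds for every
item that is not bad for $g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Let $U=B/\|B\|$, with $U=0$ if $B=0$, and let $d_j=\sigma_j-\rho$. The $B_j$ are
i.i.d., so the $U_j$ are exchangeable and $\E U_1^2\le1/m$. Since $\sum_jd_j=0$ and
$\|d\|^2\le m$,
\[
\E\ip dU^2=\|d\|^2\bigl(\E U_1^2-\E U_1U_2\bigr)\le2.
\]
By \eqref{eq:rho}, $|\hat\rho|\le\max\{1/m,\ |\rho|+|\ip dU|/\sqrt m\}$. Markov's
inequality now gives $\kappa\le5/4$ with probability at least $1-32/(c^2m)$.

Suppose that $\gamma>\bar\nu$, and let $b=\sum_i\theta_i=\E B_j$. Then
$|b|\ge\gamma\sqrt n$, and \eqref{eq:H} gives $\gamma\ge25L/n\ge25L\eps$. By
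Hoeffding's inequality, with probability at least $1-2/m^2$,
\[
\Bigl|\frac{\ip\sigma B}m-\rho b\Bigr|\le2\eps\sqrt n\le\frac{2|b|}{25L}
\le\frac{|\rho b|}{10}.
\]
As $B_j$ is a sum of $n$ independent signs, $\E(B_j-b)^2\le n$ and
$\E(B_j-b)^4\le3n^2+4n\le7n^2$. By Chebyshev's inequality,
$\frac1m\sum_j(B_j-b)^2\le2n$ with probability at least $1-7/m$. In that case,
\[
\|B\|/\sqrt m\le|b|+\sqrt{2n}\le(1+\sqrt2)\,|b|/\gamma.
\]
Substituting the last two displays into \eqref{eq:rho} gives
$\kappa\ge0.9\gamma/(1+\sqrt2)\ge\gamma/3$.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:iterate} and \ref{lem:init} give $r(y^{(t)})\le e^{-\Phi}$ for all
$t\ge1$, and \eqref{eq:bound} follows from \eqref{eq:Phi}. Condition
\eqref{eq:sign} says that $\frac1n\sum_i\theta_i>4\eps/\sqrt n$. Under it,
\eqref{eq:M}, \eqref{eq:E} and $e^{-\Phi}\le m^{-24}$ give
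\[
\frac1n\sum_iM_i(y^{(t)})>\frac{2\eps}{\sqrt n}-2e^{-\Phi}>0.
\]
So the orientation rule keeps $y^{(t)}$. For the other sign of $\hat\rho$, the
iterate is $1-y^{(t)}$ and the sum is negative, so the rule returns the same
vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
By symmetry, take $\hat\rho=\sgn\rho$, so that $w=\phi_{1/6}(|\rho|x)$. Since
$|\rho x_i|=|a_i|\le1$, we may replace \eqref{eq:w} by
$\frac45|\rho x_i|\le|w_i|\le\min\{1,\frac54|x_i|\}$. Then
$S\ge\frac45|\rho|(v-4/c)\ge\frac34|\rho|v\ge18L$ and $\|w\|^2\le\frac54S$. Thus
\eqref{eq:S} holds without Lemma \ref{lem:scale}, and the rest of the argument is
unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Give $y^*$ the uniform prior. Let $P_0$ and $P_1$ be the laws of column $j$ under
the two values of $y_j^*$. The other columns are independent of this column and
its label, so $\E|\hat y_j-y_j^*|\ge\frac12\sum_z\min\{P_0(z),P_1(z)\}$. By the
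Cauchy-Schwarz inequality,
\[
\prod_i(1-\theta_i^2)=\Bigl(\sum_z\sqrt{P_0P_1}\Bigr)^2
\le\sum_z\min\{P_0,P_1\}\sum_z\max\{P_0,P_1\}\le2\sum_z\min\{P_0,P_1\}.
\]
This proves the first claim. The others follow from $-\log(1-x^2)\le2x\artanh x$,
which holds termwise for the power series, and from $1-x\ge e^{-2x}$ on $[0,1/2]$.
\end{proof}

\section{Proofs of Theorem \ref{thm:ex1} and Theorem \ref{thm:ex2}}

In both examples $n\bar\nu\ge\log(mn)$, while $\bar\nu$, $n\eps$ and
$\eps/\bar\nu$ tend to zero. Also $\sum_i\theta_i$ is positive and of larger order
than $\eps\sqrt n$. Hence all the assumptions of \cite[Theorem 3.1]{GZ} hold for
large $n$.

\begin{proof}[Proof of Theorem \ref{thm:ex1}]
Let $\vartheta$ be the common value of the $\theta_i$. For large $n$ we have
$D(\bar\mu_\lambda\|1-\bar\mu_\lambda)=2\vartheta\artanh\vartheta\ge2\vartheta^2$,
so the right side of \eqref{eq:bound} is at most $1/(mn)$. If \eqref{eq:bound}
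holds, then rounding $\hat y$ gives exactly $y^*$ or $1-y^*$.

Set the first $3m/4$ labels to $1$, and draw the others independently and
uniformly. Round $\hat y$, and flip the result if its first entry is $0$. This
estimator equals $y^*$ whenever \eqref{eq:bound} holds.

Call a column tied if it has exactly $n/2$ ones. Columns are tied independently,
and under either label the probability of a tie is
\[
\tau=\binom n{n/2}2^{-n}(1-\vartheta^2)^{n/2}
\ge\frac{(1-\vartheta^2)^{n/2}}{n+1}=(1-o(1))\,n^{-7/2}.
\]
Given $X$, the random labels are independent, and those of tied columns are still
uniform. If $T$ of the last $m/4$ columns are tied, any estimator therefore equals
$y^*$ with conditional probability at most $2^{-T}$. Finally,
$\E2^{-T}=(1-\tau/2)^{m/4}\le e^{-m\tau/8}\to0$. Some $y^*$ in the support of the
prior has success probability no larger than this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex2}]
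Work on \eqref{eq:E}, and let $\hat\rho$ have the sign of $\rho$. We have
$\sum_i\theta_i=n^{-2}$ and $n\eps=o(n^{-2})$, so
$\ip\sigma B/m=\sum_ia_i=(1+o(1))\rho n^{-2}$. Since $n$ is odd, every $|B_j|\ge1$,
and so $|\hat\rho|\le(1+o(1))|\rho|n^{-2}$. On the other hand,
$a_i=(1+o(1))\rho\theta_i$ uniformly in $i$. Thus every initial weight is clipped,
and equals $\alpha\sgn\theta_i$ with $\alpha=\artanh\frac23$.

Put $\eta_{ij}=\xi_{ij}\sgn\theta_i$, $R_j=\sum_{i>k}\eta_{ij}$ and
$f(z)=\tanh(\alpha z)$. Since $\eta_{ij}=1$ for $i\le k$,
\[
M_i(y^{(0)})\sgn\theta_i=\frac1m\sum_j\eta_{ij}f(k+R_j).
\]
The expectation of the right side has one value $e_1$ for $i\le k$ and one value
$e_2$ for $i>k$. By Hoeffding's inequality, with probability tending to one, all
$n$ of these averages are within $2\eps$ of their expectations, and also
$\frac1m\sum_j|R_j|\le\E|R_1|+2n\eps=O(\sqrt n)$.

To bound $e_1$ and $e_2$, replace the $\eta_{ij}$ with $i>k$ by fair signs. By
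coupling, this changes each expectation by at most $1/n$. If $R$ is a sum of at
least $n/2$ fair signs, then for every $z$,
\[
0\le\E\bigl[f(z+2+R)-f(z+R)\bigr]\le2\max_l\Prob(R=l)=O(n^{-1/2}),
\]
because the increments of $f$ are nonnegative and telescope. Starting from
$\E f(R)=0$ and applying this bound $k/2$ times gives $e_1=O(k/\sqrt n)$.
Conditioning on $\eta_{ij}$ and applying it once gives $e_2=O(1/\sqrt n)$.

The function $\phi_{1/10}$ is odd and $3$-Lipschitz. So the weights $w$ that
produce $y^{(1)}$ satisfy
$\ip w{\xi_j}=k\phi_{1/10}(e_1)+\phi_{1/10}(e_2)R_j+O(n\eps)$, and
\[
\frac1m\sum_j|\ip w{\xi_j}|=O\Bigl(\frac{k^2}{\sqrt n}+1\Bigr)=o(k).
\]
By \eqref{eq:vote} and Jensen's inequality, both $r(y^{(1)})$ and $r(1-y^{(1)})$
are at least
\[
\frac1{2m}\sum_je^{-2|\ip w{\xi_j}|}\ge e^{-o(k)}.
\]
Since $n\bar\nu\sim k$, this proves the theorem.
\end{proof}

\end{document}
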